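# On the satisfiability problem for a 4-level quantified syllogistic with modal operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the stratified syllogistic $4LQS^R$ with atoms $X=\Diamond Y$, placed outside the scope of quantifiers and interpreted over a class of Kripke frames defined by a universal first-order sentence. We determine all such classes for which the extension is decidable. Satisfiability is decidable if and only if finite satisfiability is, and this happens exactly when, for each $k$, the $k$-coloured *rigid paths* of the class have bounded length. In that case a finiteness predicate on sets of worlds can also be added. The condition holds for transitive frames and for Euclidean frames. It fails for the classes of all, of reflexive, and of symmetric frames. For the same kind of classes we also characterize the definability of $\Diamond$ in $4LQS^R$ itself, the finite model property, and decidability in the presence of regular programs.

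## 1 Introduction

Stratified syllogistics are fragments of set theory with separate variables for individuals, sets, collections of sets, and so on. Decision procedures were first found for unquantified languages with two and three sorts [10, 3]. Cantone and Nicolosi Asmundo then introduced the quantified languages $3LQS^R$ [5] and $4LQS^R$ [6], proved small model properties, and expressed in them the modal logics S5 and K45. In [6] they report that they could not translate the operators of K, and ask about formulae of bounded modal depth. They also propose extending the language so as to reach all normal modal logics and several multimodal ones.

The difficulty lies in one half of the semantics of $\Diamond$. The inclusion $\Diamond Y\subseteq X$ is universal, whereas $X\subseteq\Diamond Y$ demands a witness for each member of $X$. Cantone and Longo [4] showed that such inclusions, for an arbitrary relation, make a related language undecidable. It remains to find out for which accessibility relations they can be allowed.

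Even plain modal logic can be undecidable over a universally defined class of frames [13], and no algorithm recognizes the decidable elementary modal logics [14]. Unimodal logic is decidable over universal Horn classes [16]. The result closest to ours is the theorem of Michaliszyn and Otop [15] that it is decidable over every universal class of transitive frames. In our problem the input may also impose arbitrary universal conditions on the frame and on further relations, and may quantify over sets and collections.

In this paper we settle the question for every class of frames, with finitely many relations, that is defined by a universal sentence. The only obstruction to decidability is the presence of arbitrarily long rigid paths with a fixed number of colours. It is the same obstruction for finite and for arbitrary models (Theorem 9). Among the fifteen logics of the modal cube, the decidable cases are the nine whose frames are transitive or Euclidean. We also give exact criteria for three further properties (Theorem 10). One consequence is that the diamond of K has no definition in $4LQS^R$, even at modal depth one.

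The extension can force infinite models, so a small model argument does not suffice. We show instead that all witnesses can be found among boundedly many complete types, and use this to build a model described by a finitely labelled tree.

Several ideas are borrowed. The selection of witnesses is in the spirit of Fine [11], and the role of long induced paths goes back to Galvin, Rival and Sands [12]. Our levelled trees are modelled on Colcombet's splits [7]. Lemma 6 adapts the end-homogeneity method of Erdős and Rado [8]. The search for a tree-like model by means of Rabin's theorem [17] is a standard device (see [9]).

## 2 The language $4LQS^R_\Diamond$

### 2.1 The underlying language $4LQS^R$

We recall the definitions of [6]. Variables have sorts $0,1,2,3$. We write $x,y,z,\dots$ for sort 0 and $X^i,Y^i,Z^i,\dots$ for sort $i$, often omitting the superscript 1. An *interpretation* has a nonempty domain $D$ and gives the variables of sort $i$ values in $\mathrm{pow}^i(D)$. The terms $T^2,U^2$ of sort 2 are the variables of that sort and the Kuratowski pairs $\langle x,y\rangle$. The atoms are:

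- level 0: $x=y$ and $x\in X^1$;
- level 1: $X^1=Y^1$ and $X^1\in X^2$;
- level 2: $T^2=U^2$ and $T^2\in X^3$.

For $i=1,2,3$, a *purely universal formula of level $i$* is a block of universal quantifiers of sort $i-1$ followed by a matrix. The matrix is a propositional combination of atoms and of purely universal formulae of lower levels. A $4LQS^R$-formula is a propositional combination of atoms and purely universal formulae, subject to two restrictions.

**I.** If $\forall\bar z\,\varphi_0$ occurs negatively in the matrix of $\forall\bar Z^1\varphi_1$, then $\varphi_0$ has only atoms of level 0, and $\neg\varphi_0\to\bigwedge_{i,j}z_i\in Z^1_j$ is valid.

**II.** In the matrix of a formula of level 3, purely universal formulae of level 2 occur only positively. Those of level 1 that occur negatively, outside formulae of level 2, have the form $\forall\bar z\,\neg\bigwedge_{i,j}\langle z_i,z_j\rangle=Y^2_{ij}$.

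### 2.2 Modal operators and classes of frames

Fix variables $X^3_1,\dots,X^3_r$. The *frame* of an interpretation is $(D,R_1,\dots,R_r)$, where $uR_iv$ means that $\langle u,v\rangle$ belongs to the value of $X^3_i$. Put
$$\Diamond_iY=\{u\in D: uR_iv\text{ for some }v\in Y\}.$$
The formulae of $4LQS^R_\Diamond$ are the propositional combinations of $4LQS^R$-formulae and *modal atoms* $X=\Diamond_iY$. Boxes and nested modalities are expressed with auxiliary variables, one for each subformula.

Throughout, $\mathcal K$ is a *universal class*: the class of all models of one universal first-order sentence in $R_1,\dots,R_r$ and equality. A *$\mathcal K$-model* of a formula is a model whose frame lies in $\mathcal K$.

**Definition.** A *$k$-coloured path* of length $l$ in a frame consists of distinct points $w_0,\dots,w_l$, a colouring of these points with $k$ colours, and indices $i_t$ such that $w_tR_{i_t}w_{t+1}$ for $t<l$. A *rival* of step $t$ is a point $w_u$, with $u\ne t+1$, that has the colour of $w_{t+1}$ and satisfies $w_tR_{i_t}w_u$. The path is

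- *one-way* if no step $t$ has a rival $w_u$ with $u\le t$;
- *chordless* if no step $t$ has a rival $w_u$ with $u>t+1$;
- *rigid* if it is both.

The class $\mathcal K$ *has short rigid paths* if, for every $k$, the rigid $k$-coloured paths in its frames have bounded length. Short one-way paths and short chordless paths are defined likewise.

When these bounds exist they are computable from $k$. Indeed, a path spans a finite frame in $\mathcal K$, and initial segments of a path are paths of the same kind. So we can search for the first length that does not occur.

## 3 The satisfiability problem for $4LQS^R_\Diamond$-formulae

We proceed as follows:

1. we reduce the problem to first-order sentences of a special form;
2. we show that, without long rigid paths, boundedly many types supply all witnesses;
3. we deduce that a satisfiable sentence has a model with a finite description;
4. we show that long rigid paths cause undecidability.

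### 3.1 Normalized sentences

Let $V$ be a finite set of variables of sorts 1 and 3. The *$V$-trace* of an interpretation is the following relational structure on $D$. Each $X^1\in V$ gives the unary relation that is its value. Each $X^3\in V$ gives the binary relation formed by the pairs in its value.

**Lemma 1.** *From $V$ and a $4LQS^R$-formula $\psi$ one can compute a relational $\exists^*\forall^*$-sentence $\Phi$ such that a structure is the $V$-trace of a model of $\psi$ if and only if it expands to a model of $\Phi$.*

*Proof.* We may add free variables and split into finitely many cases, since $\exists^*\forall^*$-sentences are closed under disjunction. Traces below a computable size can be listed and described separately, so we may assume that $D$ is large. Values of free variables are called *named*.

As in [6], pass to disjunctive normal form and instantiate negated universal formulae with fresh variables, repeatedly. Then move the positive quantifiers to the front. We obtain $\psi=\forall\bar Z^2\,\forall\bar Z^1\,\forall\bar z\;\theta$, where $\theta$ is built with $\wedge$ and $\vee$ from

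- literals;
- *pair formulae* $\exists\bar w\bigwedge\langle w_i,w_j\rangle=Y^2_{ij}$;
- *linked formulae* $\exists\bar w\,\alpha$, where $\alpha$ has only atoms of level 0, contains no variable of $\bar z$, and implies that all $w_i$ belong to every quantified $Z^1$ occurring in it.

*Step 1.* By cases, we either identify two free variables of sort 2 or add literals placing a named set in exactly one of them. For each free variable of sort 2, and then of sort 1, we add a conjunct that either names three distinct members or lists all members by name. We also decide all equalities between free variables of sort 0. Now each free $X^2$ is known either to equal a specific $\langle x,y\rangle$ or to be a non-pair different from the other free variables.

*Step 2: removing quantifiers of sort 2.* Fix a model. Give one special colour to the collections $W\subseteq\mathrm{pow}(D)$ that are named or have at most two members. Colour every other collection by the set of variables of sort 3 whose values contain it. Let $c$ be the number of colours, $v$ the number of variables, and $q=v^2+v+3$.

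A *pattern* is a function from at most $q$ subsets of $D$ to $\{0,1\}$. A collection *matches* it if its characteristic function extends it. A pattern is *forbidden* for a colour if no collection of that colour matches it.

We query the members of an unknown $W$ in rounds, as in the decision tree argument of [1]. A pattern is *live* if it agrees with the answers so far. Its *width* is the number of unqueried sets in its domain. If some colour has no live forbidden pattern, we stop and output that colour.

Otherwise, choose a maximal family of live forbidden patterns, for different colours, whose unqueried parts are pairwise disjoint. Some collection matches them all, so its colour $\gamma$ is not represented in the family. Query all sets in these patterns. By maximality, this lowers the width of every live forbidden pattern of $\gamma$. Hence there are at most $cq$ rounds, each with at most $cq$ queries.

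The output $\gamma(W)$ therefore depends only on $W\cap B$, for a fixed $B$ with fewer than $2^{(cq)^2}$ members. Every pattern matched by $W$ is matched by a collection of colour $\gamma(W)$. This colour is not the special one. Indeed, as $D$ is large, we can alter $W$ outside $B$ so that it is unnamed and has at least three members, and it then matches a pattern forbidden for the special colour.

Call $W$ *ordinary* if it is neither named nor a pair. Change the values of the variables of sort 3 so that each ordinary $W$ belongs to exactly those in $\gamma(W)$. The trace is unchanged, and $\psi$ still holds. To see this, take any values of the quantified variables. Replace each ordinary value $W$ by a collection of original colour $\gamma(W)$ that agrees with $W$ on the values of the variables of sort 1, and on sets chosen to distinguish the different values of $\bar Z^2$. Evaluating the replaced values in the original model gives every literal, pair formula and linked formula the same truth value.

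Now name the members of $B$, and split into cases according to the table $W\cap B\mapsto\gamma(W)$. Replace each quantified $Z^2$ by a conjunction over three possibilities: it is a free variable, a pair of new universal variables, or ordinary. For ordinary collections, range over all truth values of the atoms $Y^1\in Z^2$ and of the equalities among these collections. This is done under the quantifier-free premise that the truth values are consistent with the equalities of sort 1. Memberships in variables of sort 3 are read from the table.

In a large domain all these possibilities are realized, so our modified model satisfies the new formula. Conversely, a model of the new formula becomes a model of $\psi$ once its ordinary collections are treated according to the table.

By Step 1, the pair formulae and the equalities of sort 2 now reduce to combinations of atoms of level 0. Atoms $X^2\in X^3$ with $X^2$ a non-pair can be adjusted independently, and we replace them by truth values, by cases. The only remaining atoms of level 2 are of the form $\langle x,y\rangle\in X^3$.

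*Step 3: removing quantifiers of sort 1.* Colour each $U\subseteq D$ by the set of free variables of sort 2 whose values contain it. Let $c$ and $v$ be the present numbers of colours and variables, and put $q=v^2+v$ and $b=cq$. A set is *small* if it is named or has at most $b$ elements. Let $\psi^-$ be the present formula with $\bar Z^1$ restricted to small sets. We show that a model of $\psi^-$ can be recoloured to satisfy the unrestricted formula.

For each $U$ there is a colour $\gamma$ with the following property: whenever $|F|\le q$, some $U'\subseteq U$ of size at most $b$ and colour $\gamma$ agrees with $U$ on $F$. Otherwise, take the union $F$ of one counterexample for each colour. Then $U\cap F$ contradicts the counterexample for its own colour. Give every non-small $U$ such a colour.

Take any values of $\bar Z^1$ and $\bar z$. Let $F$ contain the values of all variables of sort 0, and a point distinguishing any two different values of variables of sort 1. Replace each non-small value $U$ by a corresponding $U'$. This preserves all literals, and $\theta$ holds after the replacement. The witnesses of a linked formula lie in every $U'$ involved, hence in $U$, so they also work for the original values. Thus $\theta$ holds for those values.

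Finally, we write $\psi^-$ in first-order form. Assume that $\emptyset$ is named. By cases, fix the colours of the named sets and the equalities among them, and either list each named set or name $b+1$ of its members. Record the colours of nonempty sets of size at most $b$ by $b$-ary relations. Universal axioms say that the colour depends only on the set enumerated and is correct for named sets.

Each quantified $Z^1$ is now either named or enumerated by $b$ new universal variables, and all atoms become quantifier-free. A linked formula involving an enumerated set has its witnesses among the enumerating variables, so it becomes a finite disjunction. Any other linked formula contains no universal variable and occurs positively. Its witnesses can be quantified existentially at the front, together with the free variables of sort 0. ∎

A *normalized sentence* is a relational sentence
$$\Psi\;=\;\Phi_0\wedge\bigwedge_{a\in\Sigma}\forall x\,\exists y\;\theta_a(x,y),$$
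where $\Phi_0$ is universal, the $\theta_a$ are quantifier-free, and $\Sigma$ is a finite nonempty alphabet.

A *witness system* is a set equipped with nonempty subsets $T_a(x)$, one for each element $x$ and each $a\in\Sigma$. A model of $\Psi$ is a witness system, with $T_a(x)=\{y:\theta_a(x,y)\}$. A nonempty set $Q$ is *serial* if it meets $T_a(x)$ for all $x\in Q$ and $a\in\Sigma$. Every serial subset of a model of $\Psi$ is again a model of $\Psi$.

A *walk* of length $l$ is a sequence $x_0,\dots,x_l$ with letters $a_t$ such that $x_{t+1}\in T_{a_t}(x_t)$. We say that it *uses* these sets. It is *one-way* if each $T_{a_t}(x_t)$ avoids $x_0,\dots,x_t$. It is *rigid* if, in addition, each $T_{a_t}(x_t)$ avoids $x_{t+2},\dots,x_l$.

Every one-way walk can be *shortened* to a rigid walk with the same endpoints: from each point, jump to the last point of the walk in the set used there.

**Lemma 2.** *From a $4LQS^R_\Diamond$-formula $\psi$ one can compute a normalized sentence $\Psi$ whose models have the same domains, and the same values for the free variables of sort 1, as the $\mathcal K$-models of $\psi$. If $\mathcal K$ has short rigid (respectively, one-way) paths, one can compute $N$ such that no model of $\Psi$ has a rigid (respectively, one-way) walk of length $N$.*

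*Proof.* Replace each term $\Diamond_{i_a}Y_a$ by a fresh variable $X_a$ and apply Lemma 1. Add the sentence defining $\mathcal K$ and the universal sentences $\Diamond_{i_a}Y_a\subseteq X_a$. The converse inclusions are expressed by
$$\theta_a(x,y)\;=\;\bigl(X_a(x)\wedge xR_{i_a}y\wedge Y_a(y)\bigr)\vee\bigl(\neg X_a(x)\wedge y=x\bigr).$$
Replace each leading existential variable $u$ by a predicate $P_u$ with at most one element, and add a letter with $\theta_u(x,y)=P_u(y)$.

A one-way walk uses each letter $u$ at most once, and uses a modal letter $a$ only at points of $X_a$. Colour points by their memberships in the sets $Y_a$. A rival of a modal step then lies in the set used by that step. So each run of modal steps in a rigid (one-way) walk is a rigid (one-way) path with at most $2^{|\Sigma|}$ colours. ∎

### 3.2 Small serial sets

The next lemma will be applied both to finite models and to spaces of types.

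**Lemma 3.** *There is a computable function $s(k,N)$ with the following property. Let $\Omega$ be a compact, metrizable, zero-dimensional space carrying a witness system with $k$ letters. Suppose that each relation $y\in T_a(x)$ is closed and that there is no rigid walk of length $N$. Then every point lies in a serial set with at most $s(k,N)$ elements.*

*Proof.* Given a point $x_*$, add a letter whose sets all equal $\{x_*\}$. A rigid walk uses it at most once. After replacing $k,N$ by $k+1,2N$, it therefore suffices to find any serial set of bounded size.

By compactness and Zorn's lemma there is a minimal closed serial set. Restrict the system to it and call it $\Omega$ again. We shall bound $|\Omega|$.

If $O$ is open, then so is $\{x:T_a(x)\subseteq O\}$. For an open set $B$, a *basin of $B$* is a nonempty open $O\subseteq B$ that contains every $x\in B$ with $T_a(x)\subseteq O$ for some $a$. The complement of a proper basin of $\Omega$ would be closed and serial. So $\Omega$ is its own only basin.

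For a nonempty open $A\subseteq B$, define the attractor $\mathrm{At}_B(A)=\bigcup_\rho A_\rho$ by
$$A_0=A,\qquad A_{\rho+1}=A_\rho\cup\{x\in B: T_a(x)\subseteq A_\rho\text{ for some }a\}.$$
Since the sets $T_a(x)$ are compact, this is the least basin of $B$ containing $A$. The *rank* of $x$ is the least $\rho$ with $x\in A_\rho$. The definition gives:

$(*)$ From each point of $\mathrm{At}_B(A)$ there is a walk to $A$ in which each set used consists of points of lower rank than the point using it. This walk is one-way.

Fix successively finer finite clopen partitions $\mathcal P_0,\mathcal P_1,\dots$ that together separate points. A nonempty open set $B$ is *$m$-wide* if, for some $j$, every basin of $B$ meets more than $m$ cells of $\mathcal P_j$. Put $m'=(km+1)^N$.

**Claim.** *If $B$ is $m'$-wide and $Y\subseteq B$ is nonempty and open, then there are a nonempty open $Y'\subseteq Y$ and an $m$-wide set $B'\subseteq\mathrm{At}_B(Y')\setminus Y'$.*

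Suppose not, and let $j_0$ witness that $B$ is $m'$-wide. After shrinking $Y$, all attractors $\mathrm{At}_B(Y')$ of nonempty open sets $Y'\subseteq Y$ meet the same set $\mathcal C$ of cells of $\mathcal P_{j_0}$. We have $|\mathcal C|>m'$. Call a set *$j$-small* if it meets at most $m$ cells of $\mathcal P_j$. We first prove:

$(\dagger)$ Let $Y'\subseteq Y$ be nonempty and clopen, let $C\in\mathcal C$, and let $j\ge j_0$. Then $Y'$ has a nonempty clopen subset from each point of which a walk of length less than $N$, using only $j$-small sets, leads to $C$.

This is trivial if $C$ meets $Y'$, so assume it does not. Put $E=\mathrm{At}_B(Y')$. By transfinite recursion, let
$$B_\alpha=(E\setminus Y')\setminus\overline{\textstyle\bigcup_{\beta<\alpha}O_\beta}.$$
As long as this open set is nonempty, it is not $m$-wide, and we choose a $j$-small basin $O_\alpha$ of it. The sets $O_\alpha$ are disjoint, and their union is dense in $E\setminus Y'$. Hence some $A=C\cap O_\alpha$ is nonempty.

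Starting from this $A$, repeat the following step. Given a nonempty open $A\subseteq O_\alpha$, put $G=\mathrm{At}_{B_\alpha}(A)\subseteq O_\alpha$. Being $j$-small, $G$ is not a basin of $B$. So for some $a$ the open set
$$X=\{x\in B:T_a(x)\subseteq G\}$$
has a point $x\notin G$. As $E$ is a basin of $B$, we have $x\in E$. As $G$ is a basin of $B_\alpha$, we have $x\notin B_\alpha$. Thus either $x\in Y'$, and we stop, or $X$ meets some $O_\beta$ with $\beta<\alpha$, and we continue with $A=X\cap O_\beta$.

The ordinals decrease, so the process stops. From any point of the final set $X\cap Y'$, step into the last $G$ and follow $(*)$ to its set $A$. From there step into the preceding $G$, and continue until $C$ is reached. The sets $G$ are disjoint from each other and from $Y'$, so this walk is one-way. It uses only $j$-small sets. Shortening it, and taking a nonempty clopen subset of $X\cap Y'$, proves $(\dagger)$.

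Apply $(\dagger)$ successively to all pairs $(C,j)$, and take a point $y$ in the intersection of the resulting nested clopen sets. Fix $C$. For infinitely many $j$, the walks from $y$ to $C$ have the same length and, if this is positive, the same first letter $a$. Then $T_a(y)$ is $j$-small for infinitely many $j$, so it has at most $m$ points. Infinitely many of these walks therefore have the same second point.

Continuing in this way, we obtain a walk from $y$ to $C$ of length less than $N$ that uses only sets with at most $m$ points. Such walks from $y$ have at most $(km+1)^N=m'$ endpoints. This contradicts $|\mathcal C|>m'$ and proves the Claim.

Put $m_0=0$ and $m_{t+1}=m_t'$. We show by induction on $t$ that, if $B$ is $m_t$-wide and $Y\subseteq B$ is nonempty and open, then some rigid walk of length at least $t$ ends in $Y$ and has all its points and used sets inside $B$.

The case $t=0$ is trivial. For the induction step, take $Y'$ and $B'$ from the Claim. Let $\rho\ge1$ be the least rank of a point of $B'$ in $\mathrm{At}_B(Y')$. The points of $B'$ of rank $\rho$ form an open set. The induction hypothesis gives a rigid walk inside $B'$ ending at one of them, say $u$. Shortening the walk given by $(*)$ yields a rigid walk of positive length from $u$ to $Y'$. Its used sets consist of points of rank below $\rho$, so they avoid $B'$. The concatenation of the two walks is therefore rigid.

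It follows that $\Omega$ is not $m_N$-wide. Since $\Omega$ is its own only basin, $|\Omega|\le m_N$. ∎

Let $M$ be an $\omega$-saturated structure in a finite language. Suppose it carries a witness system, definable without parameters, with no rigid walk of length $N$. Put $s=s(|\Sigma|,N)$. For a set $P$ of complete 1-types over a finite set $A$, let $[P]$ be the set of their realizations. We call $P$ an *$A$-family* if $|P|\le s$ and $[P]$ is serial.

**Corollary 4.** *For each finite $A$, every point lies in $[P]$ for some $A$-family $P$. If $P$ is an $A$-family, $y\in[P]$, and $A'\supseteq A$ is finite, then there is an $A'$-family $P'$ with $y\in[P']\subseteq[P]$.*

*Proof.* In the space of types over a finite set, put $p'\in T_a(p)$ if $p$ contains $\exists y\,(y\in T_a(x)\wedge\varphi(y))$ for every $\varphi\in p'$. This relation is closed. By saturation, it holds exactly when some, equivalently every, realization $x$ of $p$ has a realization of $p'$ in $T_a(x)$.

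Consequently, rigid walks of types lift to rigid walks in $M$, and a set of types is serial exactly when its set of realizations is. Apply Lemma 3 to the whole space, or to the closed serial subspace of types over $A'$ that extend members of $P$. ∎

The same description shows that restricting the types of a family to a smaller parameter set gives a family.

### 3.3 Construction of regular models

Write $\le$ for the prefix order on $\Sigma^*$. A *levelled tree* is $\Sigma^*$, or its part of depth at most $d$, with a function $h$ to $\{0,\dots,n-1\}$. Put
$$U_a(\nu)=\{\mu\ge\nu a:\ h(\mu)=h(\nu a)\le h(\kappa)\text{ whenever }\nu a\le\kappa\le\mu\}.$$
In particular $\nu a\in U_a(\nu)$.

**Lemma 5.** *For $M$ as above, there are a levelled tree on $\Sigma^*$ and a map $f:\Sigma^*\to M$ such that $f(U_a(\nu))\subseteq T_a(f(\nu))$ for all $\nu$ and $a$.*

*Proof.* We attach to each node $\nu$ a stack of entries $(H_j,A_j,P_j,y_j)$, for $0\le j\le l$, and put $f(\nu)=y_l$. The following conditions are maintained.

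- **(S1)** $P_j$ is an $A_j$-family and $y_j\in[P_j]$. For $i\le j$ we have $A_i\subseteq A_j$ and $[P_j]\subseteq[P_i]$. Write $\pi_{ij}:P_j\to P_i$ for restriction.
- **(S2)** $H_j$ is definable over $A_j$ and contains $y_j$. No family properly contained in $P_j$ has a realization in $H_j$.
- **(S3)** For $j\ge1$, the set $H_j$ is some $T_a(y_{j-1})$, and it avoids $y_0,\dots,y_{j-1}$.
- **(S4)** If $i<j$ and $\pi_{ij}$ is bijective, then $y_i$ and $y_j$ have different types over $A_i$.

The root has level 0 and one entry, with $H_0=M$, $A_0=\emptyset$, a minimal $\emptyset$-family $P_0$, and any $y_0\in[P_0]$. To pass from $\nu$ to $\nu a$, let $H=T_a(y_l)$.

*Case 1: $H$ contains some $y_j$.* Delete the entries after $j$, and put $h(\nu a)=2j+1$.

*Case 2: it does not.* Put $A=A_l\cup\{y_l\}$. Since $[P_l]$ is serial, it meets $H$. By Corollary 4 there is an $A$-family $P$ with $[P]\subseteq[P_l]$ and $[P]\cap H\neq\emptyset$. Take a minimal one, and choose $y\in[P]\cap H$.

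- *Case 2a.* For some $j$, restriction $P\to P_j$ is bijective and $y$ has the type of $y_j$ over $A_j$. Replace the entries from $j$ onwards by the single entry $(H_j,A,P,y)$, and put $h(\nu a)=2j$.
- *Case 2b.* Otherwise, append $(H,A,P,y)$ and put $h(\nu a)=2(l+1)$.

Only Case 2a needs checking. There $y\in H_j$, because $H_j$ is definable over the old $A_j$. A subfamily of $P$ with a realization in $H_j$ restricts onto the old $P_j$, by (S2), so it is all of $P$. Condition (S4) persists because neither the bijectivity of $\pi_{ij}$ nor the type of $y_j$ over $A_i$ has changed.

Now let $\mu\in U_a(\nu)$. A step of level greater than $2j$ leaves entries $0,\dots,j$ unchanged. So if $h(\nu a)=2j+1$, then $f(\mu)=y_j\in H$. Suppose that $h(\nu a)=2j$. After this step, $y_j\in H$ and $H$ is definable over $A_j$. Up to $\mu$, entry $j$ changes only through Case 2a, which enlarges $A_j$ and preserves the type of $y_j$ over the previous $A_j$. Hence $f(\mu)\in H$ again.

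It remains to bound the height $l$ of a stack. Say that $j$ *covers* $t\ge j$ if $\pi_{jt}$ is surjective. Then $j$ also covers every index between $j$ and $t$. If $y_t\in H_j$, then $j$ covers $t$, by (S2).

At most $s^2$ indices cover a given $t$. Indeed, the restriction maps between these indices are surjective. Among those with a given value of $|P_j|$ they are therefore bijective. If $i$ is the least index in such a group, (S4) shows that the points $y_j$ of the group have different types over $A_i$. So each group has at most $s$ members, and there are at most $s$ groups.

By (S3), each segment $y_u,\dots,y_v$ is a one-way walk, and it can be shortened to fewer than $N$ steps. If $v-u\ge2N$, the longest of these steps gives indices $u<j\le t\le v$ with
$$y_t\in H_j\qquad\text{and}\qquad t-j\ge (v-u)/(2N).$$
Thus $j$ covers all of $[j,t]$, and we may repeat the argument inside this interval. If $l\ge(2N)^{s^2+1}$, we obtain $s^2+1$ different indices covering a common index, which is impossible. So $l$ is bounded, and hence so is $h$. ∎

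We next simplify the other relations on the tree. Fix $n$ and order $\Sigma$. A *selection* of depth $d$ in a levelled tree is a map $g$ from $\Sigma^{\le d}$ to the tree with
$$g(\varepsilon)=\varepsilon,\qquad g(\nu a)\in U_a(g(\nu)).$$
It is injective and preserves longest common prefixes and the lexicographic order. If its domain is given the levels $h\circ g$, then $g(U_a(\nu))\subseteq U_a(g(\nu))$. Hence selections compose.

The witness system $(U_a)$ on $\Sigma^*$ has no rigid walk of length $2^n$. Indeed, among the levels of the $2^n$ points after the first, two are equal with no smaller level between them, by induction on $n$. The set used to reach the earlier of these two points also contains the later one.

A *figure* is a finite set of nodes that contains $\varepsilon$ and is closed under longest common prefixes. Suppose that the edges of the tree are labelled in a finite monoid $S$, and let $\sigma(\kappa,\mu)$ be the product along the path from $\kappa$ to $\mu$. Regard a figure as a tree, and mark its edge from $\kappa$ to $\mu\ge\kappa a$ with $(a,\sigma(\kappa,\mu))$. The isomorphism type of this marked tree is the *shape* of the figure. A colouring of figures is *$S$-regular* if, for some labelling in $S$, the colour depends only on the shape.

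**Lemma 6.** *For every $q$ there is a finite monoid $S$ with the following property. For all $c,d$ there is $d'$ such that, in every levelled tree of depth at least $d'$ with a $c$-colouring $\chi$ of its figures of size at most $q$, some selection $g$ of depth $d$ makes $X\mapsto\chi(g(X))$ $S$-regular.*

*Proof.* We use induction on $q$. The case $q=1$ is trivial, so let $q>1$. Give sets that are not figures an extra colour. For $\mu,\mu'\ge\nu$, write $\mu\sim_\nu\mu'$ if
$$\chi(X\cup\{\mu\})=\chi(X\cup\{\mu'\})$$
for every set $X$ of fewer than $q$ nodes lexicographically before $\nu$. Call the coloured tree *thin* if each $\sim_\nu$ has at most $s=s(|\Sigma|,2^n)$ classes.

An infinite tree has thin selections of every finite depth. To see this, work in an $\omega$-saturated elementary extension of $(\Sigma^*,\varepsilon,(U_a),\chi)$. In lexicographic order, choose the points $g(\nu)$ together with families $P_\nu$ over the previously chosen points. Start with $g(\varepsilon)=\varepsilon\in[P_\varepsilon]$. By seriality and Corollary 4, we can arrange that
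$$g(\nu a)\in U_a(g(\nu)),\qquad g(\nu a)\in[P_{\nu a}]\subseteq[P_\nu].$$
All $g(\mu)$ with $\mu\ge\nu$ lie in $[P_\nu]$, so the selection is thin. Its existence is a first-order statement and therefore holds in the original tree. By König's lemma, every sufficiently deep finite tree also has a thin selection of the required depth. So we may assume that our tree is thin.

Number the classes of each $\sim_\nu$, and let $I=\{*\}\cup(\Sigma\times\{1,\dots,s\})$. Put $\iota_\kappa(\kappa)=*$. Put $\iota_\kappa(\mu)=(a,j)$ if $\mu\ge\kappa a$ lies in the $j$-th class of $\sim_{\kappa a}$.

Each class of $\sim_{\kappa ab}$ is contained in a class of $\sim_{\kappa a}$. So we can label the edge $(\kappa,\kappa a)$ by a map $I\to I$ that sends $\iota_{\kappa a}(\mu)$ to $\iota_\kappa(\mu)$ for all $\mu\ge\kappa a$. For this labelling $\sigma_0$, in the monoid $I^I$,
$$\sigma_0(\kappa,\mu)(*)=\iota_\kappa(\mu).$$

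Let $X$ be a figure with at least two nodes. Let $\mu$ be its lexicographically last node, and let $\kappa$ be the parent of $\mu$ in $X$, with $\mu\ge\kappa a$. Then $X'=X\setminus\{\mu\}$ is a figure whose nodes all precede $\kappa a$. Therefore $\chi(X)$ is determined by $X'$, the position of $\kappa$ in $X'$, and $\iota_\kappa(\mu)$.

Colour each figure $X'$ of size less than $q$ by the resulting partial function from positions and elements of $I$ to colours. The number of new colours does not depend on the depth. The induction hypothesis gives a selection $g$ that makes the new colouring regular, with a labelling $\sigma'$ in a monoid $S'$. Label the edge $(\nu,\nu a)$ by
$$\bigl(\sigma'(\nu,\nu a),\ \sigma_0(g(\nu),g(\nu a))\bigr)\in S'\times I^I.$$
The shape of $X$ now determines the new colour of $g(X')$, the position of $\kappa$, and $\iota_{g(\kappa)}(g(\mu))$. Hence it determines $\chi(g(X))$. ∎

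**Lemma 7.** *There is an algorithm that decides the satisfiability of every normalized sentence $\Psi$ whose models have a common bound on the length of rigid walks.*

*Proof.* Unsatisfiability is recursively enumerable, by the completeness theorem. So it suffices to give checkable certificates of satisfiability.

Treat equality as an ordinary relation, and add the congruence axioms to $\Phi_0$. Let $m\ge2$ bound the arities and the number of variables in $\Phi_0$, and put $q=2m$. Any $m$ nodes lie in a figure of size at most $q$. Only figures of at most this size are considered below.

A *table* over a finite monoid $S$ assigns to some shapes a structure, on the nodes of the shape, that satisfies $\Phi_0$. A labelling of $\Sigma^*$ in $S$ is *correct* for the table if:

1. every figure receives a structure through its shape;
2. these structures agree under inclusion of figures;
3. $\theta_a(\nu,\nu a)$ holds in the structure of $\{\varepsilon,\nu,\nu a\}$, for all $\nu$ and $a$.

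A correct labelling defines a structure on $\Sigma^*$ whose quotient by the congruence is a model of $\Psi$. Correctness is expressible in the monadic second-order logic of the full $\Sigma$-branching tree, whose theory is decidable [17]. So we can enumerate the tables and test whether each has a correct labelling.

Suppose that $\Psi$ is satisfiable. Apply Lemma 5 to an $\omega$-saturated model, and pull its relations back to $\Sigma^*$ along $f$. The resulting structure satisfies $\Phi_0$, and satisfies $\theta_a(\nu,\mu)$ for all $\mu\in U_a(\nu)$. Colour each figure by its induced structure, with the nodes listed lexicographically.

Lemma 6 gives one monoid $S$ and, for each $d$, a table over $S$ with a labelling that is correct up to depth $d$. There are finitely many tables over $S$. By König's lemma, one of them has a correct labelling of the whole tree. ∎

### 3.4 Undecidability and the main result

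We use two standard forms of the domino problem (see [2]), following the method of [4]. The input is a finite set of tiles with horizontal and vertical compatibility relations, and two tiles $d_0,d_1$.

- It is co-r.e.-complete whether $\mathbb N^2$ has a tiling with $d_0$ at $(0,0)$.
- It is r.e.-complete whether some square $\{0,\dots,l\}^2$ has a tiling with $d_0$ at $(0,0)$ and $d_1$ at $(l,l)$.

**Lemma 8.** *If $\mathcal K$ does not have short rigid paths, then $\mathcal K$-satisfiability is co-r.e.-complete and finite $\mathcal K$-satisfiability is r.e.-complete.*

*Proof.* The upper bounds follow from Lemma 2. Fix $k$ for which there are rigid $k$-coloured paths of every length. By König's lemma there is an infinite one, and the frame it spans lies in $\mathcal K$ because $\mathcal K$ is universal.

Take variables $E$, $C_c$ and $A_{i,c}$ of sort 1, for $c\le k$ and $i\le r$, and a variable $o$ of sort 0. Use variables of sort 3 for a binary relation $\prec$ and for the tiles. Put
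$$\mathit{Step}(x,y)=\bigvee_{i,c}\bigl(x\in A_{i,c}\wedge xR_iy\wedge y\in C_c\bigr),\qquad \mathit{Next}(x,y)=\mathit{Step}(x,y)\wedge x\prec y.$$
Let $\tau$ be the conjunction of the following universal conditions:

- $\prec$ is a strict linear order with least element $o$;
- if $\mathit{Next}(x,y)$, then no element lies strictly between $x$ and $y$;
- every pair $\langle x,y\rangle$ has exactly one tile;
- if $\mathit{Next}(x,x')$, then the tiles of $\langle x,y\rangle,\langle x',y\rangle$ are horizontally compatible, and those of $\langle y,x\rangle,\langle y,x'\rangle$ are vertically compatible;
- $\langle o,o\rangle$ has tile $d_0$, and $\langle x,x\rangle$ has tile $d_1$ whenever $x\in E$.

Let $\eta$ say that $\mathit{Step}(x,y)$ implies $x\prec y$, that every point outside $E$ lies in some $A_{i,c}$, and that $A_{i,c}\subseteq\Diamond_iC_c$.

In a model of $\tau\wedge\eta$, we can follow $\mathit{Next}$ from $o$ until we reach $E$. A finite model therefore yields a tiled square. A model with $E=\emptyset$ yields a tiling of $\mathbb N^2$.

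Conversely, given a tiling, take the frame spanned by a rigid path of the corresponding finite or infinite length. Let $\prec$ be the order of the path and let the $C_c$ be its colour classes. Put $w_t$ in $A_{i,c}$ exactly when $i=i_t$ and $c$ is the colour of $w_{t+1}$. Let $E$ consist of the last point, if there is one. By rigidity, $\mathit{Step}$ is the successor relation, so the tiling gives a model. ∎

We can now prove the main result.

**Theorem 9.** *For a universal class $\mathcal K$, the following are equivalent.*

*(a) $\mathcal K$ has short rigid paths.*

*(b) $\mathcal K$-satisfiability of $4LQS^R_\Diamond$-formulae is decidable.*

*(c) Finite $\mathcal K$-satisfiability of $4LQS^R_\Diamond$-formulae is decidable.*

*(d) Every formula with a finite $\mathcal K$-model has one whose size is bounded by a computable function of the formula.*

*(e) $\mathcal K$-satisfiability remains decidable when atoms "$X^1$ is finite" are allowed outside the scope of quantifiers.*

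*If these conditions fail, the problem in (b) is co-r.e.-complete and the problem in (c) is r.e.-complete.*

*Proof.* Clearly (e) implies (b), and (d) implies (c). Lemma 8 shows that each of (b) and (c) implies (a), and it gives the last assertion.

Assume (a), and take $\Psi$ and $N$ from Lemma 2. Apply Lemma 3 to a finite model of $\Psi$, with the discrete topology. This gives a submodel with at most $s(|\Sigma|,N)$ elements and proves (d).

For (e), splitting into cases leaves a normalized sentence together with assertions that certain predicates are finite and others infinite. To say that $X$ is infinite, add a new strict linear order $<$ and a letter with
$$\theta(x,y)=x<y\wedge X(y).$$
The sets of this letter form a chain under inclusion, so a rigid walk uses it at most once. We thus still have a computable bound $N$. Let $s=s(|\Sigma|,N)$ for the enlarged alphabet.

Suppose that there is a model in which the remaining predicates are finite, and let $A$ be their union. In an $\omega$-saturated elementary extension they have the same elements. Take an $A$-family $P$ there. Then $[P]$ is a model. It contains at most $s$ elements of $A$, since these have different types over $A$.

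So each assertion "$X$ is finite" can be replaced by the universal sentence $|X|\le s$ without affecting satisfiability. Lemma 7 now applies. ∎

## 4 Expressiveness of the language $4LQS^R_\Diamond$

### 4.1 Definability, finite models and regular programs

Say that $\Diamond_i$ is *definable over $\mathcal K$* if there is a $4LQS^R$-formula $\delta$, possibly with auxiliary free variables, with the following property. For every frame $F\in\mathcal K$ and all subsets $X,Y$ of its domain, $X=\Diamond_iY$ holds exactly when $(F,X,Y)$ is the trace of a model of $\delta$. This describes translations that, like the one in [6], keep the frame and define a set for each subformula.

A *regular program* is a regular expression over the relations $R_i$ and tests $Z?$, where $Z$ is a free variable of sort 1. As in propositional dynamic logic, $\langle\pi\rangle Y$ is the set of points from which some execution of $\pi$ ends in $Y$. Atoms $X=\langle\pi\rangle Y$, again outside quantifiers, allow composition, union and iteration of relations within a diamond.

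**Theorem 10.** *Let $\mathcal K$ be a universal class.*

*(i) $\Diamond_i$ is definable over $\mathcal K$ if and only if there is $b$ such that every set $Y$ in a frame of $\mathcal K$ has a subset $Y_0$ of size at most $b$ with*
$$\Diamond_iY=\Diamond_iY_0\cup\{y\in Y:yR_iy\}.$$

*(ii) Every $\mathcal K$-satisfiable $4LQS^R_\Diamond$-formula has a finite $\mathcal K$-model if and only if $\mathcal K$ has short one-way paths.*

*(iii) $\mathcal K$-satisfiability for the extension by atoms $X=\langle\pi\rangle Y$ is decidable if and only if $\mathcal K$ has short chordless paths.*

*Proof.* (i) Given $b$, use free variables $y_1,\dots,y_b$. Let $\delta$ say that $\Diamond_iY\subseteq X$, and that every $x\in X$ has an $R_i$-successor in $Y\cap\{x,y_1,\dots,y_b\}$. Both conditions are universal.

Conversely, apply Lemma 1 to $\delta$, and let $b$ be the number of existential variables. Given $F$ and $Y$, let $K$ be the set of their values in an expansion of $(F,\Diamond_iY,Y)$. For $x\in\Diamond_iY$, the substructure on $K\cup\{x\}$ is again a trace of a model of $\delta$, with its frame in $\mathcal K$. So $x$ has a successor in $Y\cap(K\cup\{x\})$. Take $Y_0=Y\cap K$.

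(ii) Suppose that one-way paths are short. In a model of the normalized sentence, grow a tree from any point. Give a node $x$ one child from $T_a(x)$ whenever this set avoids the branch from the root to $x$, including $x$. The branches are one-way walks, so the tree is finite by Lemma 2. Its points form a serial set, and hence a finite model.

Otherwise, for some $k$, there is an infinite one-way $k$-coloured path. Interpreted as in Lemma 8, it satisfies $\eta$, the condition $E=\emptyset$, and the axioms of a strict linear order for $\prec$. This conjunction has no finite model.

(iii) Suppose that chordless paths are short. Take an automaton for $\pi$ with $k$ states, and an accepting run from a point $x$ to $Y$ with as few relational steps as possible. Record the point and the state reached by each such step. By minimality, no recorded pair repeats.

Colour each visited point by the state in which it is first reached. For each visited point other than $x$, take as its parent the point from which it is first reached. This gives a tree in which each node has at most $k+1$ children. Every branch is chordless, since a later rival would shorten the run. So the number of visited points, and hence the length of the run, has a computable bound.

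Thus $\langle\pi\rangle Y$ is equivalent over $\mathcal K$ to a computable finite union of terms built with diamonds and intersections. As rigid paths are chordless, Theorem 9 applies.

Conversely, suppose that for some $k$ there are chordless $k$-coloured paths of every length. The relation $\mathit{Step}$ of Lemma 8 is a regular program. Consider
$$\tau\wedge o\in\langle\mathit{Step}^*\rangle E.$$
Along a $\mathit{Step}$-walk from $o$, the points up to the greatest one visited always form a finite $\mathit{Next}$-chain, because a forward step skips no element. So a model yields a tiled square. On a chordless path, $\mathit{Next}$ is the successor relation, so a tiled square yields a model. Hence the problem is undecidable. ∎

### 4.2 Applying $4LQS^R_\Diamond$ to modal logic

Table 1 applies the criteria to classes with one relation. It shows that the four properties are all different.

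| Frames | $\Diamond$ definable | Finite model property | Decidable with programs | Decidable |
|---|---|---|---|---|
| $xRy\to zRy$ | yes | yes | yes | yes |
| Euclidean | no | yes | yes | yes |
| Transitive | no | no | yes | yes |
| $xRy\wedge x'Ry'\to xRy'\vee x'Ry$ | no | no | no | yes |
| All; reflexive; symmetric; reflexive and symmetric | no | no | no | no |

*Table 1: The language $4LQS^R_\Diamond$ over some universal classes.*

In a transitive frame, the points $w_1,\dots,w_l$ of a chordless path have different colours, so chordless paths are short. However, $(\mathbb N,<)$ is an infinite one-way path.

In a Euclidean frame, $w_1,\dots,w_l$ are all mutually accessible, so both one-way and chordless paths are short. A union of many two-element clusters, with one point of $Y$ in each, violates the condition of Theorem 10(i). The first row is the Euclidean class underlying the translation of K45 in [6], and there $b=1$ suffices.

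In the fourth row, two steps of a rigid path cannot enter the same colour, so rigid paths are short. This class contains $(\mathbb N,<)$. It also contains $\mathbb N$ with the relation $y\le x+1$, which is an infinite chordless path.

For the last row, take $\mathbb N$ with the relation $|x-y|\le1$, coloured modulo 3. This is an infinite rigid path. The remaining negative entries for definability follow because a definable $\Diamond$ gives the finite model property, by Lemma 1.

Reflexivity and symmetry are universal conditions. Seriality of the relation is expressed by $X=\Diamond X$ together with $\forall z\,(z\in X)$. We therefore obtain:

**Corollary 11.** *Satisfiability and finite satisfiability for $4LQS^R_\Diamond$ are decidable over the frames of K4, KD4, S4, K5, KD5, K45, KD45, KB5 and S5. Both are undecidable over the frames of K, KD, T, KB, KDB and KTB.*

In particular, no extension of $4LQS^R$ that is closed under conjunction and defines the diamond over all frames has a decidable satisfiability problem.

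Using one variable for each subformula also gives a consequence for plain modal logic.

**Corollary 12.** *Over every universal class with short rigid paths, local and global satisfiability of modal formulae are decidable, both in arbitrary and in finite frames.*

For classes of transitive frames this is the decidability theorem of [15], which also supplies complexity bounds. Corollary 12, like Theorem 9, applies further to every universal subclass of either of the following classes.

- **Frames with $R^m\subseteq R\cup\mathrm{id}$, for a fixed $m\ge2$.** On a path, $w_t$ sees every $w_{t+1+j(m-1)}$. On a rigid path, the points $w_1,w_m,w_{2m-1},\dots$ must therefore have different colours.
- **Frames with one transitive relation and finitely many linear orders, together with the converses of these orders.** A rigid path uses each order or converse at most once for each target colour. The runs of transitive steps in between have length at most $k$.

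## 5 Conclusions and future work

We have determined the universal classes of frames over which modal operators can be added to $4LQS^R$ without losing decidability. A single condition on coloured paths governs both finite and arbitrary models. Its two halves, taken separately, characterize the finite model property and decidability with regular programs.

We have not determined the complexity of the decidable cases, and the bounds arising from our proofs are very large. Nor do we give an algorithm that recognizes short rigid paths from the sentence defining the class. Our use of saturated models does not preserve well-foundedness, so fixed-point operators beyond regular programs need a different argument. The same is true of inclusions $R\subseteq R'\circ R''$, whose witnesses depend on two points.

## References

1. M. Blum, R. Impagliazzo. Generic oracles and oracle classes. *Proc. FOCS*, 1987.
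2. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
3. D. Cantone, V. Cutello. Decision procedures for stratified set-theoretic syllogistics. *Proc. ISSAC*, 1993.
4. D. Cantone, C. Longo. A decidable quantified fragment of set theory with ordered pairs and some undecidable extensions. arXiv:1210.2461.
5. D. Cantone, M. Nicolosi Asmundo. On the satisfiability problem for a 3-level quantified syllogistic. arXiv:1304.2412.
6. D. Cantone, M. Nicolosi Asmundo. On the satisfiability problem for a 4-level quantified syllogistic and some applications to modal logic (extended version). arXiv:1209.1943.
7. T. Colcombet. A combinatorial theorem for trees. *Proc. ICALP*, 2007.
8. P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3) 2, 1952.
9. T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja, S. Rudolph. Decidability of querying first-order theories via countermodels of finite width. arXiv:2304.06348.
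10. A. Ferro, E. G. Omodeo. An efficient validity test for formulae in extensional two-level syllogistic. *Le Matematiche* 33, 1978.
11. K. Fine. Logics containing K4. Part II. *J. Symbolic Logic* 50, 1985.
12. F. Galvin, I. Rival, B. Sands. A Ramsey-type theorem for traceable graphs. *J. Combin. Theory Ser. B* 33, 1982.
13. E. Hemaspaandra, H. Schnoor. A simplest undecidable modal logic. arXiv:1105.0845.
14. J. Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199.
15. J. Michaliszyn, J. Otop. Elementary modal logics over transitive structures. *Proc. CSL*, LIPIcs 23, 563–577, 2013.
16. J. Michaliszyn, J. Otop, E. Kieroński. On the decidability of elementary modal logics. *ACM Trans. Comput. Logic* 17, 2015.
17. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.
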